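# Hilbert-valued Subgradient Algorithms without Martingale Assumptions: Exact Noise Conditions

Claude

*Autonomous unpublished manuscript*

We determine how much noise the projected subgradient algorithm tolerates in a Hilbert space when only second moments of the noise are known. No martingale, mixing or adaptedness property is assumed, and the variances may tend to infinity. For given stepsizes and variances, the cost converges almost surely to its minimum on all coercive convex problems with linearly bounded subgradients if and only if it does so on one unconstrained quadratic problem on the real line. We give an explicit necessary and sufficient condition for this.

We then prove a pathwise inequality of Rademacher–Menshov type for the algorithm. It yields weak convergence of the iterates under a condition which is exact for monotone noise levels. It also gives the dimension-free rate $\log n/\sqrt n$, in which the logarithm cannot be removed. The classical Kushner–Clark condition is shown to be insufficient in the presence of a projection.

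Finally, we find the exact condition for saddle point problems, which is strictly stronger. With stepsizes $t^{-\alpha}$ and bounded variances, minimization succeeds for $1/2<\alpha\le1$, whereas the Arrow–Hurwicz algorithm requires $\alpha>2/3$.

*Key words*: Stochastic Approximation ; Projected Subgradient ; Infinite Dimensional Problems ; Correlated Noise ; Orthogonal Series

*MSC2020 Subject Classification*: Primary: 62L20; Secondary: 90C15, 90C25, 42C15

*OR/MS subject classification*: Primary: Programming (Stochastic); Secondary: Programming (Algorithms)

**1. Introduction** When the unknown of a convex stochastic optimization problem is a function, such as a feedback law, one is led to the iteration
$$x_{t+1}=\Pi_{X^f}\big(x_t+\gamma_t(s_t+w_t)\big)$$
in a Hilbert space. Here $-s_t$ is a subgradient of the cost, $w_t$ is a noise, and $\Pi_{X^f}$ is the projection onto the feasible set. The basic question is what must be assumed on $(w_t)$.

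There are two classical kinds of answers. The first controls the noise conditionally on the past. Barty, Roy and Strugarek [BRS07] treat nonsmooth costs and general projections in this way, for noises which are asymptotically martingale increments and whose variance may grow. The second, due to Kushner and Clark [KC78], only asks that local sums of the $\gamma_tw_t$ be small. This is a law of large numbers, and it can be checked from covariances alone. Under suitable assumptions on the mean field, it is necessary and sufficient for unprojected algorithms, even in Hilbert spaces [WCK96]. However, as stressed in [BRS07], the Hilbert space results for dependent noise, such as [YZ90] and [CW02], do not allow general projections.

This restriction has a cause. A projection can remove the negative part of an oscillation and keep its positive part, thereby turning noise into drift. In infinite dimension this defeats the algorithm even when $\sum\gamma_tw_t$ converges in norm (Proposition 3.2). One might conclude that conditional assumptions are unavoidable. We prove that they are not.

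- Given the stepsizes and the variances, the cost converges on every problem and for every uncorrelated noise exactly when the scalar recursion $x_{t+1}=(1-\gamma_t)x_t+\gamma_tw_t$ tends to zero for every such noise (Theorem 3.2). For $\gamma_t=1/(t+1)$, this recursion is the empirical mean. In the worst case over the noise, infinite dimension, nonsmoothness and constraints therefore cost nothing.
- The classical estimate of the subgradient method holds path by path, with the sum of variances replaced by a squared dyadic norm of the noise (Theorem 3.3). Weak convergence and rates follow.
- For saddle point problems the reduction to the scalar recursion fails, and we identify the additional condition (Theorem 4.1).

The main observation is a self-bounding property. The effect of the noise is controlled by the quadratic variation of the iterates, taken over all partitions. Since every past iterate is feasible, the square of this variation is in turn controlled by the effect of the noise. The two bounds close without any interior point, compactness, or bound on the individual noises.

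Several tools come from elsewhere. The duality in Section 2 is that of James' space [Jam50] and of the spaces $U^2$ and $V^2$ [HHK09]. The functional $M$ comes from the characterization of almost everywhere convergent orthogonal series by Paszkiewicz [Pas10] and Bednorz [Bed13], and Lemma 2.4 adapts their construction. Variation estimates for orthogonal series appear in [LL12]. Comparing an iterate with earlier ones is familiar from last-iterate analyses such as [SZ13].

Section 2 gathers the lemmas. Section 3 treats minimization: subsections 3.2 and 3.3 contain the main theorems, subsection 3.4 compares them with the literature, and subsection 3.5 applies them to closed loop problems. Section 4 deals with saddle points.

## 2. Auxiliary lemmas

All Hilbert spaces are real and separable. Intervals of times, such as $J=[l,n)$, are finite sets of consecutive integers, and $|J|$ is their cardinality. Throughout, $(e_t)$ is a sequence in a Hilbert space $H$ and $(\gamma_t)$ is a deterministic positive sequence. We write $e(J)=\sum_{t\in J}e_t$ and $\gamma(J)=\sum_{t\in J}\gamma_t$.

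The 2-variation of a sequence $y$ on a set $J$ of integers is
$$V(y;J)=\sup\Big\{\Big(\sum_i\|y_{t_i}-y_{t_{i-1}}\|^2\Big)^{1/2}\ :\ t_0<\dots<t_m\text{ in }J\Big\}.$$
Its square is superadditive over consecutive intervals sharing an endpoint. We measure the noise on an interval $J$ by the dual norm
$$N(J)=\sup\Big\{\sum_{t\in J}\langle e_t,y_t\rangle\ :\ y_t=0\text{ for }t\notin J,\ V(y;\mathbb Z)\le1\Big\}.$$
This quantity is nondecreasing in $J$. A finitely supported $y$ satisfies $2\max_t\|y_t\|^2\le V(y;\mathbb Z)^2$, so that $N(J)\le\sum_J\|e_t\|$.

**Lemma 2.1** *Let $J_1,\dots,J_m$ be disjoint subintervals of $J$.*

*(i) For every $y$, $\ \big|\sum_J\langle e_t,y_t\rangle\big|\le N(J)\big(V(y;J)^2+2\max_J\|y_t\|^2\big)^{1/2}$.*

*(ii) $\sum_iN(J_i)^2\le2N(J)^2$. In particular, $\sum_J\|e_t\|^2\le4N(J)^2$.*

*(iii) If the $J_i$ cover $J$, then $N(J)\le\sqrt2\sum_iN(J_i)$.*

Proof. An increasing sequence of times enters and leaves $J$ at most once. Hence $V(y1_J;\mathbb Z)^2\le V(y;J)^2+2\max_J\|y_t\|^2$, which gives (i). Applying (i) on each $J_i$ gives (iii).

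If $y^i$ is supported in $J_i$, each increment of $\sum_iy^i$ involves at most two of the $y^i$. Thus $V(\sum_iy^i;\mathbb Z)^2\le2\sum_iV(y^i;\mathbb Z)^2$. Choose $y^i$ with variation at most $N(J_i)$ and with $\sum_t\langle e_t,y^i_t\rangle$ arbitrarily close to $N(J_i)^2$. Testing $e$ against $\sum_iy^i$ proves (ii). The particular case follows from $N(\{t\})=\|e_t\|/\sqrt2$. □

We allow the noise to depend on the state. Let $X^f$ be a nonempty closed convex subset of a Hilbert space $X$. A map $\Phi$ from $X^f$ to the bounded operators $H\to X$ is called *admissible* if $\|\Phi(x)\|\le1$ and, for each $z\in X^f$, the map
$$\Psi_z(x)=\Phi(x)^*(x-z)$$
is 1-Lipschitz on $X^f$. Note that $\Psi_z(z)=0$. The main example is $H=X$ and $\Phi=\mathrm{Id}$. If $X^f$ is bounded, every Lipschitz $\Phi$ becomes admissible after division by a constant.

**Lemma 2.2** *Let $\Phi$ be admissible, $x_l\in X^f$, and $x_{t+1}=\Pi_{X^f}(x_t+b_t+\Phi(x_t)e_t)$ for $t\in J=[l,n)$, with arbitrary $b_t\in X$. Then*
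$$V(x;[l,n])\le3\sum_J\|b_t\|+7N(J).$$

Proof. Since the projection is nonexpansive, every $z\in X^f$ satisfies
$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2+2\langle b_t,x_t-z\rangle+2\langle e_t,\Psi_z(x_t)\rangle+2\|b_t\|^2+2\|e_t\|^2.\tag{1}$$
Put $V=V(x;[l,n])$, $\beta=\sum_J\|b_t\|$ and $N=N(J)$. Take $t_0<\dots<t_m$ in $[l,n]$, and let $J_i=[t_{i-1},t_i)$ and $V_i=V(x;[t_{i-1},t_i])$.

Sum (1) over $J_i$ with $z=x_{t_{i-1}}$. On $J_i$, both the norm and the variation of $\Psi_z(x_t)$ are at most $V_i$. Lemma 2.1(i) therefore gives
$$\|x_{t_i}-x_{t_{i-1}}\|^2\le2V\sum_{J_i}\|b_t\|+2\sqrt3\,N(J_i)V_i+2\sum_{J_i}\big(\|b_t\|^2+\|e_t\|^2\big).$$
Sum over $i$, use $\sum_iV_i^2\le V^2$ and Lemma 2.1(ii), and take the supremum over the $t_i$:
$$V^2\le2(\beta+\sqrt6N)V+2\beta^2+8N^2.$$
Hence $V\le(1+\sqrt3)\beta+(\sqrt6+\sqrt{14})N$. □

We turn to random noises. Let $a=(a_t)$ be a deterministic positive sequence, and put $A(J)=\sum_Ja_t^2$. A random sequence $(e_t)$ has *level $a$* if
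$$\mathbb E\|e(J)\|^2\le A(J)\quad\text{for every interval }J.\tag{2}$$
This holds when $\mathbb E\|e_t\|^2\le a_t^2$ and $\mathbb E\langle e_t,e_u\rangle=0$ for $t\ne u$. Up to a constant factor, it also holds when $|\mathbb E\langle e_t,e_u\rangle|\le\kappa_{|t-u|}a_ta_u$ with $\sum_j\kappa_j<\infty$.

Fix $J=[l,n)$, and write $A=A(J)$ and $\theta_t=A([l,t))$. The *cells* of generation $j\ge0$ are the real intervals $Q=[iA4^{-j},(i+1)A4^{-j})$ with $0\le i<4^j$. Their length is denoted by $|Q|$. We identify $t\in J$ with the point $\theta_t\in[0,A)$, and define
$$M(J)=\max_\mu\sum_Q\sqrt{|Q|\,\mu(Q)}.\tag{3}$$
The sum runs over all cells, and the maximum over all probability measures on $J$. Generation $j$ contributes at most $\sqrt A\min(1,2^{-j}|J|^{1/2})$. The series thus converges uniformly, the maximum is attained, and
$$2\sqrt{A(J)}\le M(J)\le(3+\log_4|J|)\sqrt{A(J)}.\tag{4}$$

**Lemma 2.3** *If $(e_t)$ has level $a$, then $\mathbb E\,N(J)^2\le9M(J)^2$.*

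*More precisely, there are nonnegative random variables $U,U'$, with $\mathbb EU^2\le4M(J)^2$ and $\mathbb EU'\le2\gamma(J)\sqrt{A(J)}$, for which the following holds on every sample path. If a sequence $y$, a measure $\nu$ on $J$ and a number $R\ge0$ satisfy*
$$\|y_v-y_u\|\le\nu((u,v])^{1/2}+R\gamma([u,v))\quad\text{for all }u<v\text{ in }J,$$
*then*
$$\Big|\sum_J\langle e_t,y_t\rangle\Big|\le\|e(J)\|\,\|y_{n-1}\|+U\nu(J)^{1/2}+RU'.\tag{5}$$

Proof. Write $M=M(J)$ and let $\mu$ attain (3). For $t\in J$ and $\lambda>0$, homogeneity gives
$$\sum_Q\sqrt{|Q|\,(\mu(Q)+\lambda1_{t\in Q})}\le M\sqrt{1+\lambda}.$$
Subtract $M$, divide by $\lambda$ and let $\lambda\to0$. By Fatou's lemma,
$$\sum_{Q\ni t}\sqrt{|Q|/\mu(Q)}\le M\qquad(t\in J).\tag{6}$$

In the rest of the proof, $Q$ ranges over the cells of positive generation which contain a point of $J$. Let $u_Q$ and $v_Q$ be the first and last such points, and let $\hat Q$ be the parent cell. Put $W_t=e([l,t))$ and $d_Q=W_{u_Q}-W_{u_{\hat Q}}$. Then $\mathbb E\|d_Q\|^2\le4|Q|$ and $W_t=\sum_{Q\ni t}d_Q$. Only finitely many $d_Q$ are nonzero. We discard the cells with $u_Q=l$, for which $d_Q=0$. Summation by parts gives
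$$\sum_J\langle e_t,y_t-y_{n-1}\rangle=-\sum_{l<t<n}\langle W_t,y_t-y_{t-1}\rangle=-\sum_Q\langle d_Q,y_{v_Q}-y_{u_Q-1}\rangle.$$
Define
$$U^2=M\sum_Q\|d_Q\|^2\sqrt{\mu(Q)/|Q|},\qquad U'=\sum_Q\|d_Q\|\,\gamma([u_Q-1,v_Q)).$$
By (6), $\sum_Q\nu(Q)\sqrt{|Q|/\mu(Q)}\le M\nu(J)$. The Cauchy–Schwarz inequality then gives $\sum_Q\|d_Q\|\sqrt{\nu(Q)}\le U\nu(J)^{1/2}$, and (5) follows. By (3), $\mathbb EU^2\le4M^2$. Generation $j\ge1$ contributes at most $2^{1-j}\sqrt A\,\gamma(J)$ to $\mathbb EU'$.

Finally, let $y$ be as in the definition of $N(J)$. Apply (5) with $R=0$ and $\nu([l,t])=V(y;[l,t])^2$. We obtain $N(J)\le\|e(J)\|+U$, and the first assertion follows from (4). □

**Lemma 2.4** *There are centered uncorrelated real random variables $(e_t)_{t\in J}$, with variances $a_t^2$, such that*
$$\mathbb P\Big(\max_{l<t\le n}|e([l,t))|\ge1\Big)\ge\min\big(1,M(J)^2/18^2\big).$$

Proof. We first work on the probability space $(J,\mu)$, where $\mu$ attains (3). For a cell $Q$ with children $Q_0,\dots,Q_3$, ordered from left to right, let
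$$b_Q=\max_{i\in\{0,1\}}\min\big(\mu(Q_i),\mu(Q_{i+2})\big).$$
For each of the finitely many cells with $b_Q>0$, choose a maximizing $i$. With indices taken modulo 4, set
$$g_Q=\sqrt{\frac2{|Q|}}\,\big(1_{Q_{i+1}}-1_{Q_{i+3}}\big),\qquad h_Q=\sqrt{\frac{b_Q}2}\Big(\frac{1_{Q_{i+2}}}{\mu(Q_{i+2})}-\frac{1_{Q_i}}{\mu(Q_i)}\Big).$$
These functions are constant on the children of $Q$. They have mean zero for the Lebesgue measure and for $\mu$, respectively. Hence the $g_Q$ are orthonormal in $L^2(0,A)$, and the $h_Q$ are orthogonal in $L^2(\mu)$ with norms at most one. By Bessel's inequality, the variables $e_t=\sum_Qh_Q\int_{\theta_t}^{\theta_{t+1}}g_Q$ satisfy
$$\mathbb E\Big(\sum_Jc_te_t\Big)^2\le\sum_Jc_t^2a_t^2\quad\text{for all real }c_t.\tag{7}$$

Let $Y=\max_{l<t\le n}|e([l,t))|$. The primitive of $g_Q$ is constant on $Q_i$ and on $Q_{i+2}$, and its value on the latter is larger by $\sqrt{|Q|/8}$. At the sample point $\omega\in J$, consider the partial sum which ends at time $\omega$. This gives
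$$\mathbb EY\ge\sum_Q\int h_Q(\omega)\Big(\int_0^{\theta_\omega}g_Q\Big)d\mu(\omega)=\frac14\sum_Q\sqrt{|Q|b_Q}.$$
Moreover, $\sum_{i=0}^3\sqrt{\mu(Q_i)}\le\sqrt{2\mu(Q)}+2\sqrt{b_Q}$. Multiply by $\sqrt{|Q|}/2$ and sum over all cells:
$$M(J)-\sqrt A\le M(J)/\sqrt2+4\,\mathbb EY.$$
Thus $\max(\sqrt A,\mathbb EY)\ge M(J)/18$.

By (7), we can add to $(e_t)$ an independent centered Gaussian vector so that $\mathbb Ee_te_u=a_t^21_{t=u}$. By Jensen's inequality, this does not decrease $\mathbb EY$. On the other hand, independent signs $\pm a_t$ give $\mathbb EY^2\ge A$. One of these two orthogonal systems therefore has $T:=(\mathbb EY^2)^{1/2}\ge M(J)/18$.

Multiply the probability measure by the density $Y^2/T^2$, and replace $e_t$ by $Te_t/Y$. Second moments are unchanged, since all $e_t$ vanish where $Y=0$. The maximum now equals $T$ almost surely. Finally, let $\lambda=\min(1,T^2)$. Multiply all $e_t$ by one independent variable which takes each of the values $\pm\lambda^{-1/2}$ with probability $\lambda/2$, and is zero otherwise. □

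Our counterexamples use the classical system built on Hilbert's matrix (see [KS89]). Given $m\ge2$, let $E_j=[j/m,(j+1)/m)$ for $0\le j<m$. For $i\ge0$, let $\varphi^m_i\in L^2(0,1)$ take on $E_j$ the value $\sqrt m/(\pi(i-j))$ if $j\ne i$, and $0$ if $j=i$. Then $\varphi_i^m>0$ on $E_j$ for $i>j$, and
$$\Big\|\sum_ic_i\varphi_i^m\Big\|^2\le\sum_ic_i^2,\qquad\quad\sum_{j<i<2m}\varphi_i^m\ge\frac{\sqrt m\,\log m}{\pi}\ \text{ on }E_j.\tag{8}$$
The first bound is Hilbert's inequality: the matrix $(1/(i-j))_{i\ne j}$ has norm at most $\pi$ on $\ell^2$ [HLP52].

## 3. Minimization Problems

**3.1 Algorithm** Consider
$$\min_{x\in X^f}f(x).\tag{9}$$
We call (9) a *standard problem* if $f:X\to\mathbb R$ is convex and continuous, $f(x)\to\infty$ as $\|x\|\to\infty$ in $X^f$, and the subgradients of $f$ grow at most linearly on $X^f$. The solution set $S$ is then nonempty, and we denote the optimal value by $f_S$.

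**Algorithm 3.1** *Start from $x_0\in X^f$. At step $t$, choose any $s_t\in-\partial f(x_t)$ and set*
$$x_{t+1}=\Pi_{X^f}\big(x_t+\gamma_t(s_t+w_t)\big),\qquad w_t=\Phi(x_t)\zeta_t,$$
*where $\Phi$ is admissible and $\zeta_t\in H$.*

We put $e_t=\gamma_t\zeta_t$. For $\Phi=\mathrm{Id}$, our hypotheses bear directly on the realized noises $w_t$, which may depend on the iterates in any way. Unless stated otherwise, the stepsizes satisfy
$$1\ge\gamma_0\ge\gamma_1\ge\dots>0,\qquad\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty.\tag{10}$$
With $\tau_t=\gamma([0,t))$, define the *windows* $I_k=\{t:k\le\tau_t<k+1\}$. They satisfy $\gamma(I_k)\le2$.

For $x^*\in S$, write $\rho_t=\|x_t-x^*\|$ and $F_t=f(x_t)-f_S$. By (1) and convexity, for $J=[u,v)$ and $z\in X^f$,
$$\begin{aligned}\|x_v-z\|^2+2\sum_J\gamma_t\big(f(x_t)-f(z)\big)\le\|x_u-z\|^2&+2\sum_J\langle e_t,\Psi_z(x_t)\rangle\\&+2\sum_J\big(\gamma_t^2\|s_t\|^2+\|e_t\|^2\big).\end{aligned}\tag{11}$$

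**3.2 Convergence Proof** We begin with a deterministic statement.

**Theorem 3.1** *Assume (10) and $N(I_k)\to0$. Then, for every standard problem, $(x_t)$ is bounded, $f(x_t)\to f_S$, and all weak cluster points of $(x_t)$ belong to $S$. If $f$ is strongly convex, $(x_t)$ converges strongly to the solution.*

Proof. By Lemma 2.1(iii), $N(J)\to0$ whenever $\min J\to\infty$ and $\gamma(J)$ stays bounded.

*Step 1: boundedness.* Put $R_t=1+\rho_t$, and choose $c\ge1$ with $\|s_t\|\le cR_t$. Let $J=[u,v)$ satisfy $\gamma(J)\le1/(12c)$ and $N(J)\le1/56$. For $V=V(x;[u,v])$, Lemma 2.2 gives $V\le(R_u+V)/4+1/8$. Hence
$$V\le R_u/2,\qquad R_u/2\le R_t\le3R_u/2\quad(u\le t\le v).\tag{12}$$

Cut a sufficiently late tail of $\mathbb N$ into consecutive intervals of this kind, each with $\gamma(J)\ge1/(24c)$. On each of them, (11), (12) and Lemma 2.1 give
$$\rho_v^2\le\rho_u^2-2\sum_J\gamma_tF_t+5N(J)R_u+\tfrac92c^2R_u^2\sum_J\gamma_t^2.$$
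By coercivity and convexity, there is $r\ge1$ such that $F_t\ge\rho_t/r$ whenever $\rho_t\ge r$.

If $R_u\ge4r$, then $F_t\ge R_u/(4r)$ on $J$, and so $2\sum_J\gamma_tF_t\ge R_u/(48cr)$. For late intervals this exceeds $5N(J)R_u$, whence $\rho_v^2\le\rho_u^2\big(1+18c^2\sum_J\gamma_t^2\big)$. If $R_u<4r$, then $R_v\le6r$. Since $\sum\gamma_t^2<\infty$, these two alternatives and (12) show that $(x_t)$ is bounded.

*Step 2: convergence of the cost.* Let $\rho_t\le\bar\rho$ and $\|s_t\|\le G$ for all $t$. Then $|F_t-F_u|\le G\|x_t-x_u\|$. For intervals $J=[u,v)$ with $u\to\infty$ and $\gamma(J)$ bounded, Lemma 2.2 gives
$$V(x;[u,v])\le3G\gamma(J)+o(1).\tag{13}$$
By (11) and Lemma 2.1, uniformly for $z$ in bounded subsets of $X^f$,
$$2\sum_J\gamma_t\big(f(x_t)-f(z)\big)\le\|x_u-z\|^2+o(1).\tag{14}$$

Fix $T,h>0$. For large $n$, choose $l<m<n$ with $T\le\gamma([l,m))\le T+1$ and $h\le\gamma([m,n))\le2h$. Let $u$ minimize $F_t$ over $[l,m)$. Applying (14) on $[l,m)$ with $z=x^*$ gives $F_u\le\bar\rho^2/(2T)+o(1)$.

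Now apply (14) on $[u,n)$ with $z=x_u$. The terms with $t<m$ are nonnegative, so $\sum_{[m,n)}\gamma_t(F_t-F_u)\le o(1)$. Some $t\in[m,n)$ thus satisfies $F_t\le F_u+o(1)$. By (13),
$$\limsup_nF_n\le\bar\rho^2/(2T)+6G^2h.$$
Letting $T\to\infty$ and $h\to0$ gives $F_n\to0$. The remaining assertions follow from weak lower semicontinuity and, for $f$ strongly convex with modulus $b$, from $F_t\ge b\rho_t^2/2$. □

**Theorem 3.2 (Exact noise condition)** *Assume (10), and let $(a_t)$ be any positive sequence. The following statements are equivalent.*

*(i) $\sum_kM(I_k)^2<\infty$.*

*(ii) For every standard problem, every admissible $\Phi$ and every noise $(e_t)$ of level $a$, the conclusions of Theorem 3.1 hold almost surely.*

*(iii) For every sequence $(e_t)$ of centered uncorrelated real variables with variances $a_t^2$, the recursion $x_0=0$, $x_{t+1}=(1-\gamma_t)x_t+e_t$ tends to $0$ almost surely.*

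Proof. Under (i), Lemma 2.3 gives $\mathbb E\sum_kN(I_k)^2<\infty$. Theorem 3.1 then applies almost surely, which proves (ii). Statement (iii) is the case $X^f=X=\mathbb R$, $f(x)=x^2/2$ of (ii).

Suppose that (i) fails. Take the variables of Lemma 2.4 on each window, independently from one window to another. By the second Borel–Cantelli lemma, almost surely infinitely many windows $I_k=[l,n)$ satisfy $\max_{l<t\le n}|e([l,t))|\ge1$. But the recursion gives
$$|e([l,t))|=\Big|x_t-x_l+\sum_{l\le u<t}\gamma_ux_u\Big|\le4\sup_{u\ge l}|x_u|.$$
Hence, almost surely, $x_t$ does not tend to $0$, and (iii) fails. □

**Remark 3.1 (A simple sufficient condition)** The three statements hold if
$$\sum_ta_t^2\log^2(t+2)<\infty.\tag{15}$$
Indeed, by the Rademacher–Menshov theorem [KS89], every real orthogonal series with second moments $a_t^2$ then converges almost surely. Let $r_t=\sum_{u\ge t}e_u$. In (iii), the sequence $y_t=x_t+r_t$ satisfies $y_{t+1}=(1-\gamma_t)y_t+\gamma_tr_t$. Since $r_t\to0$ and $\sum\gamma_t=\infty$, it tends to $0$.

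**Remark 3.2 (Bias and anticipation)** Since $N$ is a norm dominated by $\sum\|e_t\|$, statement (ii) remains true if any sequence tending to zero is added to $(\zeta_t)$. Also, the exceptional null set depends on the noise only. The cost, the constraints and the starting point may thus be chosen with knowledge of the whole noise sequence.

**3.3 Weak convergence and rates** Convergence of the iterates and quantitative bounds require estimates over many windows. The drift term of Lemma 2.2 is then too large, and we use the convexity of $f$ to control it.

A *dyadic interval* is an integer interval $[i2^j,(i+1)2^j)$ with $i,j\ge0$. Set
$$B_n=\sum_{j\ge0}\Big(\sum_{\substack{Q\subset[0,n)\text{ dyadic}\\|Q|=2^j}}\|e(Q)\|^2\Big)^{1/2},\qquad\Sigma_n=\sum_{t<n}\gamma_tF_t,\qquad\Gamma_n=\sum_{t<n}\gamma_t^2\|s_t\|^2.$$

**Theorem 3.3 (Pathwise inequality)** *Assume only that $f$ is convex, that $x^*$ solves (9), and that the stepsizes are positive and nonincreasing. For every noise sequence and every $n\ge1$, Algorithm 3.1 satisfies*
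$$\Big|\sum_{t<n}\gamma_t\langle w_t,x_t-x^*\rangle\Big|\le\|e([0,n))\|\,\rho_n+\tfrac12\Sigma_n+\Gamma_n+8B_n^2,\tag{16}$$
$$\big(\rho_n-\|e([0,n))\|\big)^2+\Sigma_n\le\rho_0^2+4\Gamma_n+19B_n^2.\tag{17}$$

Proof. *Step 1: anchors.* We consider the dyadic intervals which meet $[0,n]$, and give each of them an anchor $t(Q)\in Q$. If $n\in Q$, the anchor is $n$. Otherwise it is the first index at which $F_t$ is minimal on $Q$. If $P\subset Q$ contains $t(Q)$, then $t(P)=t(Q)$.

Call $Q$ *split* if $|Q|\ge2$ and both its left half $Q^-$ and its right half $Q^+$ meet $[0,n]$. In that case let $Q^\circ$ be the half which does not contain $t(Q)$. Both $Q^-$ and $Q^\circ$ are contained in $[0,n)$. Define
$$\delta_Q=\|x_{t(Q^+)}-x_{t(Q^-)}\|,\qquad\Delta=\max_j\Big(\sum_{\substack{Q\text{ split}\\|Q|=2^j}}\delta_Q^2\Big)^{1/2},\qquad K(Q)=\sum_{\substack{P\subset Q\\P\text{ split}}}\|e(P^\circ)\|\,\delta_P.$$
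By the Cauchy–Schwarz inequality, applied to each length, the sum of $K(Q)$ over any disjoint family is at most $B_n\Delta$.

For $t\in Q\cap[0,n]$ and $z\in X^f$, telescope along the dyadic intervals between $\{t\}$ and $Q$:
$$\Psi_z(x_t)-\Psi_z(x_{t(Q)})=\sum_{\substack{P\subset Q\text{ split}\\t\in P^\circ}}\big(\Psi_z(x_{t(P^\circ)})-\Psi_z(x_{t(P)})\big).$$
No $P^\circ$ with $P\subset Q$ contains $t(Q)$, so each lies entirely on one side of $t(Q)$. Consequently, if $J$ is either $\{t\in Q:t<t(Q)\}$ or $\{t\in Q:t(Q)\le t<n\}$, then
$$\Big|\sum_J\langle e_t,\Psi_z(x_t)-\Psi_z(x_{t(Q)})\rangle\Big|\le K(Q).\tag{18}$$

*Step 2: a bound on $\Delta$.* Let $Q$ be split, $u=t(Q^-)$ and $v=t(Q^+)$. We apply (11) on $[u,v)$ with $z=x_u$. The stepsizes are nonincreasing and $F_u$ is minimal on $Q^-$, so
$$\sum_{[u,v)}\gamma_t(F_u-F_t)\le2\gamma(Q^-)F_u\le2\sum_{Q^-}\gamma_tF_t.$$
Let $J_Q=\{t\in Q^+:t<v\}$. Use (18) on each half, together with $\Psi_z(x_u)=0$ and $\|\Psi_z(x_v)\|\le\delta_Q$. We obtain
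$$\delta_Q^2\le4\sum_{Q^-}\gamma_tF_t+2K(Q^-)+2K(Q^+)+2\|e(J_Q)\|\delta_Q+2\sum_{[u,v)}\big(\gamma_t^2\|s_t\|^2+\|e_t\|^2\big).$$

We sum this over the split intervals of a given length. Each $J_Q$ is a disjoint union of dyadic subintervals of $[0,n)$ with distinct lengths. Minkowski's inequality therefore gives $\sum_Q\|e(J_Q)\|^2\le B_n^2$. Also $\sum_{t<n}\|e_t\|^2\le B_n^2$. With $D=2\Gamma_n+2B_n^2$, we get
$$\Delta^2\le4\Sigma_n+4B_n\Delta+D.$$
Hence $\Delta\le4B_n+2\sqrt{\Sigma_n}+\sqrt D$, and
$$B_n\Delta\le\tfrac12\Sigma_n+\Gamma_n+8B_n^2.$$

*Step 3: conclusion.* Apply (18) with $z=x^*$ to a dyadic interval containing $[0,n]$. Its anchor is $n$, and $\|\Psi_{x^*}(x_n)\|\le\rho_n$. This gives (16). Inserting (16) in (11) yields
$$\rho_n^2+\Sigma_n\le\rho_0^2+2\|e([0,n))\|\rho_n+4\Gamma_n+18B_n^2.$$
Since $\|e([0,n))\|\le B_n$, (17) follows. □

**Theorem 3.4 (Weak convergence)** *Assume (10) and (15). For every standard problem, every admissible $\Phi$ and every noise of level $a$, the sequence $(x_t)$ converges weakly to a point of $S$, almost surely.*

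*Conversely, if $(a_t)$ is nonincreasing and (15) fails, there are a standard problem on $\mathbb R$ and a centered uncorrelated noise of level $a$ for which $(x_t)$ diverges almost surely.*

Proof. By Remark 3.1, almost surely $(x_t)$ and $(s_t)$ are bounded and the weak cluster points lie in $S$. Apply Theorem 3.3 on each block $D_j=[2^j,2^{j+1})$, taking $2^j$ as the origin of time. Denote by $B^{(j)},\Sigma^{(j)},\Gamma^{(j)}$ the quantities attached to the whole block. By (2),
$$\mathbb E(B^{(j)})^2\le(j+1)^2A(D_j),\qquad\mathbb E\|e(D_j)\|\le\sqrt{A(D_j)}.$$
Both bounds are summable, by (15) and the Cauchy–Schwarz inequality. Almost surely, therefore, $(B^{(j)})^2$, $\|e(D_j)\|$ and $\Gamma^{(j)}$ are summable. Fix such a sample path and any $x^*\in S$.

Summing (17) over the blocks shows that $\sum_j\Sigma^{(j)}<\infty$. By (16), the sums of $\gamma_t\langle w_t,x_t-x^*\rangle$ over whole blocks are absolutely summable, and the sums over initial parts of blocks tend to $0$. So the series $\sum_t\gamma_t\langle w_t,x_t-x^*\rangle$ converges. By (11), $\rho_{t+1}^2-\rho_t^2$ is bounded above by the general term of a convergent series. Thus $\|x_t-x^*\|$ converges for every $x^*\in S$.

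We conclude by Opial's argument. If $x'$ and $x''$ are weak cluster points, then $\|x_t-x'\|^2-\|x_t-x''\|^2$ converges. Hence so does $\langle x_t,x'-x''\rangle$, which forces $x'=x''$.

For the converse, take $f=0$, $X^f=[-1,1]$ and $\Phi=1$. If $(x_t)$ converges, at most one of the two bounds is active from some time on. Then $e([0,t))-x_t$ is eventually monotone, and $e([0,t))$ has a limit in $[-\infty,\infty]$. It suffices to find a noise for which this almost surely fails.

If $\sum a_t^2=\infty$, take independent signs $\pm a_t$. Otherwise use Tandori's theorem [Tan57]: for nonincreasing $(a_t)$ violating (15), there is an orthonormal system $(\phi_t)$ such that $\sum a_t\phi_t$ diverges almost surely. This series converges in $L^2$, so a subsequence of its partial sums has a finite limit almost surely. Infinite limits are thus excluded too. One independent random sign makes the variables centered. □

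**Corollary 3.1** *In the setting of Theorem 3.3, let $\rho_0\le R$, $\|s_t\|\le G$ and $\mathbb E\|\sum_J\zeta_t\|^2\le\sigma^2|J|$ for all intervals $J$. Put $\Lambda^2=4G^2+19\sigma^2\log_2^2(2n)$ and use the constant stepsize $\gamma=R/(\Lambda\sqrt n)$. Then $\bar x_n=\frac1n\sum_{t<n}x_t$ satisfies*
$$\mathbb Ef(\bar x_n)-f_S\le\frac{2R\Lambda}{\sqrt n}.$$
*If instead $\mathbb E\|\sum_J\zeta_t\|^2\le\sigma^2|J|^{2h}$ with $1/2<h<1$, the stepsize $n^{-h}$ gives an error $O(n^{h-1})$.*

Proof. By convexity and (17), $n\gamma(f(\bar x_n)-f_S)\le R^2+4n\gamma^2G^2+19B_n^2$. Minkowski's inequality bounds $(\mathbb EB_n^2)^{1/2}$ by $\gamma\sigma\sqrt n\log_2(2n)$ in the first case. In the second, it bounds it by $\gamma\sigma\sqrt n\sum_{2^j\le n}2^{j(h-1/2)}=O(\gamma n^h)$. □

Under long-range dependence, the rate is thus the one available for the empirical mean of the noise. In the first case, the algorithm does pay the logarithm.

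**Proposition 3.1** *Let $n\ge6$ and $m=\lfloor n/3\rfloor$. For every constant stepsize $\gamma$, there are a problem and a deterministic noise as in the first part of Corollary 3.1, with $R=G=\sigma=1$, such that*
$$f(\bar x_n)-f_S\ge\frac{\sqrt m\,\log m}{8\pi n}.$$

Proof. Let $X^f$ be the nonnegative cone of $L^2(0,1)$, $\Phi=\mathrm{Id}$ and $x_0=1$. Take $f(x)=\eta\int_0^1x$ with $\eta=\sqrt m\log m/(2\pi n)$, so that $x^*=0$.

If $n\gamma\eta\le3/4$, take $\zeta_t=0$. Then $x_t\ge1/4$ for $t<n$, and $f(\bar x_n)\ge\eta/4$.

Otherwise take $\zeta_t=\varphi_t^m$, which is allowed by (8). We have $x_{j+1}\ge0$ and $x_{t+1}\ge x_t+\gamma(\varphi_t^m-\eta)$. For $2m\le t<n$, (8) gives $x_t\ge\gamma(2n\eta-n\eta)\ge3/4$ on every $E_j$. These indices form at least a third of $[0,n)$, so again $f(\bar x_n)\ge\eta/4$. □

**3.4 Comparison with existing results** The Kushner–Clark condition asks that $\max_{J\subset I_k}\|e(J)\|\to0$, where $J$ ranges over intervals. It holds whenever $\sum e_t$ converges. The next example shows that our theorems cannot be obtained by verifying this condition.

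**Proposition 3.2** *Assume (10). Let $X^f$ be the nonnegative cone of $L^2(0,1)$, $f(x)=\|x\|^2/2$ and $\Phi=\mathrm{Id}$. There is a deterministic noise such that $\sum e_t$ converges in norm and its partial sums have finite 2-variation, while $(x_t)$ does not converge to the solution $0$, even weakly.*

Proof. For $k\ge1$, let $m_k=2^{k^2}$. Choose disjoint intervals $J_k=[t_k,t_k+2m_k)$ so late that $\gamma(J_k)\le1/2$. For $0\le i<2m_k$, put
$$e_{t_k+i}=\frac{\pi\,\varphi_i^{m_k}}{\sqrt{m_k}\,\log m_k},$$
and let $e_t=0$ elsewhere. By (8), the partial sums have 2-variation at most $\pi\sqrt2/\log m_k$ over $J_k$. These numbers are summable, which proves the assertions on the noise.

The iteration reads $x_{t+1}=((1-\gamma_t)x_t+e_t)_+$. On $E_j$, the iterate is nonnegative at time $t_k+j+1$. The remaining noises of $J_k$ are positive there, with sum at least $1$. Since $\prod_{J_k}(1-\gamma_t)\ge1/2$, we get $x_{t_k+2m_k}\ge1/2$ on all of $(0,1)$. □

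Young's inequality [You36] bounds $N(J)$ by a constant times the $p$-variation of the partial sums over $J$, for each $1\le p<2$. By Theorem 3.1, the Kushner–Clark condition therefore becomes sufficient if its maximum is replaced by a $p$-variation with $p<2$. Proposition 3.2 shows that $p=2$ is not enough.

In [BRS07] and [GP19], the noise is a martingale increment up to a small bias, and the condition on the variances corresponds to $\sum a_t^2<\infty$. Our theorems do not contain these results. Theorem 3.2 measures exactly what is lost when the martingale property is dropped. The loss is at most the factor $\log^2t$ in (15), so the permitted power laws for $a_t$ are the same. We also do not need the bound on the conditional mean of $\|w_t\|$ which [BRS07] imposes when $X^f$ is not a subspace.

Subgradient methods with dependent data are analyzed in [DAJJ12], under convergence of the conditional law of future observations; see [FJL26] for recent work on dependent observations. Condition (2) requires no such loss of memory. For instance, let $\xi,\xi'$ be independent and uniform on the circle. The points $\xi+t\xi'$ are pairwise independent, although the first two determine all the others. To our knowledge, Theorem 3.3 and its consequences are new in finite dimension as well.

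**3.5 Application to closed loop problems** Let $\boldsymbol\xi$ be an observation and $\boldsymbol\eta$ a square integrable price. Let $X$ be the $L^2$ space of the law of $\boldsymbol\xi$. Consider a standard problem of the form
$$\min_{x\in X^f}\ c(x)-\mathbb E\big(\boldsymbol\eta\,x(\boldsymbol\xi)\big).$$
Here $c$ is a known convex cost, possibly nonsmooth, and $X^f$ may encode bounds and measurability constraints. In the spirit of the kernel method of [BRS07], we use draws $(\boldsymbol\xi_t,\boldsymbol\eta_t)$ and set
$$x_{t+1}=\Pi_{X^f}\big(x_t+\gamma_t(y_t-v_t)\big),\qquad v_t\in\partial c(x_t),\qquad y_t=\epsilon_t^{-1}\boldsymbol\eta_tK_t(\boldsymbol\xi_t,\cdot).$$
Assume that $\mathbb E\|y_t\|^2\le b/\epsilon_t$ and that $\mathbb Ey_t\to\mathbb E(\boldsymbol\eta\,|\,\boldsymbol\xi=\cdot)$ in $X$, at any speed. Assume also that the maximal correlation of two draws at distance $j$ is at most $\kappa_j$, with $\sum_j\kappa_j<\infty$.

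Expanding in an orthonormal basis shows that $\gamma_t(y_t-\mathbb Ey_t)$ has level $a$, with
$$a_t^2=b\Big(1+2\sum_{j\ge1}\kappa_j\Big)\frac{\gamma_t^2}{\epsilon_t}.$$
By Remarks 3.1 and 3.2, the cost converges almost surely to its minimum under (10) and $\sum_t\gamma_t^2\epsilon_t^{-1}\log^2(t+2)<\infty$. Only the laws of pairs of draws are involved.

The operator $\Phi$ covers sampled quadratic terms on a bounded feasible set. The noise is then $w_t=b_t-T_tx_t$, with $T_t$ a random Hilbert–Schmidt operator. Up to normalization, one takes $\zeta_t=(b_t,T_t)$ and $\Phi(x)(b,T)=b-Tx$.

## 4. Saddle Point Problems

**4.1 Algorithm** Let $X^f$ and $P^f$ be closed convex subsets of Hilbert spaces $X$ and $P$, and consider
$$\min_{x\in X^f}\max_{p\in P^f}L(x,p).\tag{19}$$
We call (19) *standard* if $L:X\times P\to\mathbb R$ is continuous and convex-concave, has a saddle point $z^*=(x^*,p^*)$ on $Z^f=X^f\times P^f$, and has partial subgradients and supergradients growing at most linearly in $\|(x,p)\|$ on $Z^f$.

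**Algorithm 4.1** *Start from $z_0\in Z^f$. Given $z_t=(x_t,p_t)$, choose $s_t\in-\partial_xL(z_t)$ and $r_t\in\partial_pL(z_t)$, and set*
$$z_{t+1}=\Pi_{Z^f}\big(z_t+\gamma_t(s_t,r_t)+\Phi(z_t)e_t\big),$$
*where $\Phi$ is admissible on $Z^f$ and $e_t=\gamma_t\zeta_t$.*

**4.2 Convergence Proof** These iterates can rotate forever, and an uncorrelated noise can resonate with the rotation. This adds one term to the criterion.

**Theorem 4.1 (Saddle Point Problems)** *Assume (10), and let $(a_t)$ be any positive sequence. The following statements are equivalent.*

*(i) $\sum_k\big(M(I_k)^2+\sqrt{A(I_k)}\big)<\infty$.*

*(ii) For every standard problem (19), every admissible $\Phi$ and every noise of level $a$, almost surely $(z_t)$ is bounded and both $L(x_t,p^*)$ and $L(x^*,p_t)$ tend to $L(x^*,p^*)$.*

Proof. *Sufficiency.* Put $\rho_t=\|z_t-z^*\|$, $R_t=1+\rho_t$ and $F_t=L(x_t,p^*)-L(x^*,p_t)\ge0$. By convexity and concavity,
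$$\langle(s_t,r_t),z_t-z^*\rangle\le-F_t.$$
Let $U_k,U_k'$ be given by Lemma 2.3 on $I_k$, and set
$$\delta_k=\|e(I_k)\|+U'_k+U_kN(I_k)+N(I_k)^2+\sum_{I_k}\gamma_t^2.$$
Then $\mathbb E\delta_k\le5\sqrt{A(I_k)}+15M(I_k)^2+\sum_{I_k}\gamma_t^2$. By (i), $\sum_k\delta_k<\infty$ almost surely. Fix such a path. Below, $C$ denotes constants which depend only on the problem.

The proof of (12) used only the linear growth of the directions, so it applies here. A late window $I_k=[l,n)$ is the union of a bounded number of intervals on which (12) holds. Hence $R_t\le CR_l$ for $l\le t\le n$. Lemma 2.2 then gives
$$\|z_v-z_u\|\le7N([u,v))+CR_l\,\gamma([u,v))\qquad(l\le u<v\le n).$$

Define a measure $\nu$ on $I_k$ as follows: $\nu([l,t])$ is the maximum of $49\sum_iN(J_i)^2$ over the partitions of $[l,t)$ into intervals $J_i$. Then $49N([u,v))^2\le\nu((u,v])$. Moreover, $\nu(I_k)\le98N(I_k)^2$ by Lemma 2.1(ii). We can thus apply (5) to $y_t=\Psi_{z^*}(z_t)$. Summing (1) over $I_k$, we obtain
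$$1+\rho_n^2+2\sum_{I_k}\gamma_tF_t\le(1+C\delta_k)(1+\rho_l^2).$$
Therefore $(z_t)$ is bounded and $\sum_t\gamma_tF_t<\infty$.

Let $G$ bound the directions, and fix $h>0$. For large $t$, choose $v$ with $h\le\gamma([t,v))\le2h$. Some $u\in[t,v)$ satisfies $F_u=o(1)$, and Lemma 2.2 gives $\|z_u-z_t\|\le6Gh+o(1)$. The map $(x,p)\mapsto L(x,p^*)-L(x^*,p)$ is Lipschitz on bounded subsets of $Z^f$. Since $h$ is arbitrary, $F_t\to0$. Finally, $F_t$ is the sum of the nonnegative numbers $L(x_t,p^*)-L(z^*)$ and $L(z^*)-L(x^*,p_t)$, so both tend to $0$.

*Necessity.* Taking $P=\{0\}$ and $L=x^2/2$, Theorem 3.2 shows that $\sum_kM(I_k)^2<\infty$ is necessary. Suppose now that $\sum_k\sqrt{A(I_k)}=\infty$.

Let $X=P=L^2([-\pi,\pi],d\lambda/2\pi)$, without constraints, and take $\Phi=\mathrm{Id}$, $z_0=0$ and
$$L(x,p)=\frac1{2\pi}\int_{-\pi}^{\pi}\lambda\,x(\lambda)p(\lambda)\,d\lambda.$$
Identify $(x,p)$ with the complex function $x+\mathrm ip$. The algorithm becomes
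$$z_{t+1}(\lambda)=(1+\mathrm i\gamma_t\lambda)z_t(\lambda)+e_t(\lambda).$$
Put $q_t(\lambda)=\prod_{u<t}(1+\mathrm i\gamma_u\lambda)$. Since $\sum\gamma_t^2<\infty$, the functions $q_t(\lambda)\exp(-\mathrm i\tau_t\lambda)$ converge uniformly to a continuous function $q$ without zeros. Choose
$$e_t(\lambda)=\frac{a_t^2}{\sqrt{A(I_k)}}\ \frac{q(\lambda)}{|q(\lambda)|}\ \exp(\mathrm ik\lambda)\qquad(t\in I_k).$$
Noises from different windows are orthogonal. Hence
$$\|e(J)\|^2=\sum_k\frac{A(J\cap I_k)^2}{A(I_k)}\le A(J),$$
and the noise has level $a$.

We have $z_n/q_n=\sum_{t<n}e_t/q_{t+1}$. For $t\in I_k$ and $|\lambda|\le1/2$, the angle $(k-\tau_{t+1})\lambda$ lies in $[-1,1]$. So there is $c>0$ such that, for all large $t$,
$$\operatorname{Re}\frac{e_t(\lambda)}{q_{t+1}(\lambda)}\ge\frac{c\,a_t^2}{\sqrt{A(I_k)}}\qquad(t\in I_k,\ |\lambda|\le1/2).$$
The right-hand sides sum to infinity, and $|q_n|\ge1$. Hence $\|z_n\|\to\infty$, and (ii) fails. □

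**Remark 4.1 (The exponent 2/3)** Let $\gamma_t=(t+1)^{-\alpha}$ with $1/2<\alpha\le1$, and let $a_t=\sigma\gamma_t$. Condition (15) holds, so Algorithm 3.1 converges. On the other hand, $A(I_k)$ is of order $k^{-\alpha/(1-\alpha)}$ for $\alpha<1$, and decreases geometrically for $\alpha=1$. The conclusion of Theorem 4.1 therefore holds exactly when $\alpha>2/3$.

**Remark 4.2 (Exact orthogonality)** In the last counterexample, the difference between $\mathrm{diag}(a_t^2)$ and the Gram matrix of $(e_t)$ is positive semidefinite on each window. Adding components in an extra factor of $X$, on which $L$ does not depend, makes the $e_t$ orthogonal with norms $a_t$. One random sign then makes them centered.

## 5. Conclusions

Second moments of the noise suffice for the projected subgradient algorithm in a Hilbert space. For convergence of the cost, the exact condition is that of a scalar linear recursion. For saddle point problems, a term accounting for resonance must be added. Both criteria hold for arbitrary sequences of variances.

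Some questions remain open. We proved the necessity of (15) for weak convergence only when the levels are nonincreasing. The lower bound of Proposition 3.1 concerns this algorithm with constant stepsizes, and is not a bound for all methods. Finally, the pathwise hypothesis $N(I_k)\to0$ is sufficient, but we do not know an exact criterion for an individual noise sequence.
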